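# Sampling All Global Maxima: How Far Hide-and-Seek Can Be Corrected

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that a smooth function $f$ has several global maxima in a region $S\subset\mathbb R^n$. Is there a density on $S$, cheap to evaluate, that concentrates on these maxima and gives each of them the same probability?

In [Romeijn & Smith, 1989] random walks are constructed that converge to a prescribed density. They are applied to global optimization, under the name *hide-and-seek*, by taking the density proportional to $e^{\lambda f}$. The authors conjecture that this density tends to the uniform distribution on the global maxima as $\lambda\to\infty$.

By [Hwang, 1980] the conjecture fails as stated. A nondegenerate interior maximum with Hessian $-H$ receives a weight proportional to $(\det H)^{-1/2}$, so flat maxima are favored. (For degenerate maxima see [Wang & Zhu, 2026].) If the eigenvalues of these matrices lie in $[1,\kappa]$, the bias can be as large as $\kappa^{n/2}$. It can be removed by multiplying the density by a determinant. This idea appears in [Fixman, 1974], and it is analyzed for low-temperature limits in [De Bortoli & Desolneux, 2021]. The correction, however, needs a full matrix of derivatives at every step of the walk.

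We determine what can be done with less. We allow any bounded nonnegative weight computed from $k$ evaluations, one of them at the point being weighted. The evaluations may be random and adaptive. For objectives with $m>k$ nondegenerate interior global maxima, the largest probability that can be guaranteed to every maximum is
$$\kappa^{-(n-r)/2+o(1)}\qquad(\kappa\to\infty;\ n,k,m\text{ fixed}).$$
If an evaluation returns a function value, $r$ is the largest integer $r\le n$ with $r(r+1)/2<k$. If it also returns the gradient, $r=\min(k,n)$.

Thus the uniform distribution can be guaranteed for all $m$ and $\kappa$ exactly when at least $n(n+1)/2+1$ values, or $n$ gradients, are used. With one evaluation fewer the bias is already $\kappa^{1/2-o(1)}$. With a single value, no weight has a better exponent than $e^{\lambda f}$.

These guarantees are uniform over compact families of objectives. The weight may be designed for the family, and the objective on which it fails may depend on the weight. The bound concerns the distribution from which a walk samples. It does not restrict an algorithm that stores a list of all the maxima it has found.

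The triangular numbers come from the rank bound for semidefinite programs of [Barvinok, 1995] and [Pataki, 1998]. We borrow their step of moving a positive definite matrix along a line until it becomes singular. Nearly singular random matrices are used to prove lower bounds on matrix-vector queries in [Braverman et al., 2020] and [Chewi et al., 2023], and the determinant is treated in [Childs, 2026]. Those bounds concern algorithms that must succeed with a given probability. A weight can condition on arbitrarily rare answers, so we need an estimate that is uniform over the answers.

Section 2 defines the class of weights, states the result, and gives the weights that attain it. Section 3 compares sharp and flat maxima of quadratic functions. Section 4 constructs objectives that force the bias.

## 2 Weighting rules

### 2.1 The general class

Let $S$ be compact and convex, with nonempty interior. A *value call* at $x\in S$ returns $f(x)$. A *gradient call* returns $f(x)$ and $\nabla f(x)$. A *rule with $k$ calls*, all of the same kind, is a Borel procedure of the following form.

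**Step 0:** Draw a random seed, independently of $f$.

**Step 1:** For $i=1,\dots,k$, choose $x_i\in S$ from the seed and the earlier answers, and make a call at $x_i$.

**Step 2:** From the seed and the answers, choose $X\in\{x_1,\dots,x_k\}$ and a weight $w\ge0$, bounded by a constant.

If $Ew>0$, the *target* of the rule is the distribution $F(B)=E[w\,1_B(X)]/Ew$.

A bounded hide-and-seek density is the target of a rule with one value call, made at a uniform point. The class also contains the marginals of bounded joint densities of $k$ interacting walkers, and the targets of pseudo-marginal chains [Andrieu & Roberts, 2009] with bounded estimators.

Let $\mathcal F(m,\kappa)$ consist of the $f\in C^2(S)$ that have exactly $m$ global maxima, each interior and satisfying $I\preceq-\nabla^2f(x^*)\preceq\kappa I$. Write $B_\varepsilon(x)$ for an open ball. We call $p$ *attainable* if, for every $C^2$-compact $\mathcal K\subset\mathcal F(m,\kappa)$ and every $\varepsilon>0$, some rule with $k$ calls satisfies
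$$F(B_\varepsilon(x^*))\ge p\qquad\text{for all }f\in\mathcal K\text{ and all global maxima }x^*\text{ of }f.$$
Let $p^*$ be the supremum of the attainable values. Then $p^*\le1/m$, and equality means that the uniform distribution can be approximated arbitrarily well.

**Theorem 2.1** *Let $m>k\ge1$. For gradient calls put $r=\min(k,n)$. For value calls let $r$ be the largest integer $r\le n$ with $r(r+1)/2<k$.*

*(a) For every $\kappa\ge1$,*
$$p^*\ge\frac1{1+(m-1)\kappa^{(n-r)/2}}.$$
*In particular, $p^*=1/m$ if $r=n$.*

*(b) If $r<n$ and $\theta<(n-r)/2$, then for all $\kappa\ge\kappa_0(n,r,\theta)$,*
$$p^*\le\frac{\kappa^{-\theta}}{m-k}.$$

Part (b) is the main result. Its proof uses compactness and gives no explicit $\kappa_0$.

### 2.2 Examples

In both examples $X=x$ is uniform on $S$ and $w=e^{\lambda f(x)}u(x)$, truncated at a level that is not reached on $\mathcal K$. We put $h=\lambda^{-1/4}$. A call outside $S$ is moved to the nearest point of $S$. An empty determinant equals 1.

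*Rule 1* makes $1+r(r+1)/2$ value calls. It forms the symmetric $r\times r$ matrix with entries
$$\hat H_{ii}=\frac{2\,[f(x)-f(x+he_i)]}{h^2},\qquad \hat H_{ij}=\frac{f(x+he_i)+f(x+he_j)-f(x)-f(x+he_i+he_j)}{h^2}\quad(i\ne j).$$
It takes $u^2$ to be the point of $[1,\kappa^r]$ nearest to $\det\hat H$. For $r=0$ this is hide-and-seek.

*Rule 2* makes $r\ge1$ gradient calls. The columns of $\hat H$ are now the first $r$ coordinates of
$$\frac{\nabla f(x)-\nabla f(x+he_i)}h\quad(i=1,\dots,r-1)\qquad\text{and}\qquad-\sqrt\lambda\,\nabla f(x).$$
With the subscript $[j]$ denoting the leading $j\times j$ block, it takes
$$u=\frac1\lambda+\frac{|\det\hat H|}{\max(1,\det\hat H_{[r-1]})^{1/2}}.$$

Both targets have continuous positive densities on $S$. They can therefore be sampled by Random Walks 1 and 2 of [Romeijn & Smith, 1989].

### 2.3 Limiting distribution

**Proof of Theorem 2.1(a)**

Since $\mathcal K$ is compact, it suffices to consider sequences $f_l\to f$ in $\mathcal K$ and $\lambda=\lambda_l\to\infty$. Around the maxima of $f$ choose disjoint balls in $S$, of radius less than $\varepsilon/2$, on which $-\nabla^2f_l\succeq I/2$ for large $l$. Outside these balls $f_l\le\max f_l-c$ for some $c>0$, and this region contributes an exponentially small amount. Each ball contains at most one global maximum of $f_l$, and hence exactly one.

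Consider one ball, with maxima $x_l^*\to x^*$, and let $H=-\nabla^2f(x^*)$. Substitute $x=x_l^*+z/\sqrt\lambda$. Then $e^{\lambda(f_l(x)-\max f_l)}$ tends to $e^{-z^\top Hz/2}$ and is at most $e^{-|z|^2/4}$. Moreover $u\le C(1+|z|)$, so dominated convergence applies.

For Rule 1 we have $\nabla f_l(x)/h\to0$. Hence $u\to(\det H_{[r]})^{1/2}$.

For Rule 2 let $\xi$ consist of the first $r$ coordinates of $Hz$. By Cramer's rule,
$$u\to\det H_{[r]}\,(\det H_{[r-1]})^{-1/2}\,\bigl|(H_{[r]}^{-1}\xi)_r\bigr|.$$
If $z\sim N(0,H^{-1})$, then $(H_{[r]}^{-1}\xi)_r$ is centered normal with variance $\det H_{[r-1]}/\det H_{[r]}$. The limit of $u$ therefore has mean $(2/\pi)^{1/2}(\det H_{[r]})^{1/2}$.

In both cases the limiting probability of the ball is proportional to $(\det H_{[r]}/\det H)^{1/2}$. The Schur complement of $H_{[r]}$ has its eigenvalues in $[1,\kappa]$, so this number lies in $[\kappa^{-(n-r)/2},1]$. The bound follows. ∎

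## 3 Quadratic objectives

### 3.1 A divergent integral

In this section we change sign and consider minima. Let $\mathcal Q_s$ be the Euclidean space of polynomials of degree at most two on $\mathbb R^s$. Write $H(q)$ for the symmetric matrix of the quadratic part of $q$, and put
$$q_{H,a}(x)=(x-a)^\top H(x-a).$$
If $H(q)\succ0$, then $q=q_{H,a}+t$, with *center* $a=a(q)$ and minimum $t=t(q)$. In these coordinates Lebesgue measure $dq$ is a constant multiple of $\det H\,dH\,da\,dt$. The function $t$ is concave. The derivatives of $t$ and $a$ in the direction $u\in\mathcal Q_s$ are
$$dt_q(u)=u(a),\qquad da_q(u)=-\tfrac12H^{-1}\nabla u(a).\tag1$$

The polynomials that give prescribed answers to fixed calls form an affine subspace $A=q+L$. We say that the linear subspace $L$ *slides* if, for every $a$, it contains some $q_{U,a}$ with $U\ne0$ symmetric. Normalizing $U$ shows that this is a closed condition on $L$.

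Let $Z_A$ be the set of $q\in A$ with $H\succ0$, $t=0$ and $\nabla_Lt\ne0$, where $\nabla_L$ is the gradient along $L$. This is a smooth hypersurface of $A$. We give it the measure
$$d\omega_A=\frac{d(\text{area})}{\det H\,|\nabla_Lt|}.$$
Locally, $\omega_A$ is the limit as $h\downarrow0$ of $(2h\det H)^{-1}1\{|t|<h\}$ times Lebesgue measure on $A$. If $L\neq\{0\}$, the common zeros of $L$ form a null set. Fubini's theorem then gives, for Borel $g\ge0$ and a constant $c>0$,
$$\iint g(q_{H,a})\,dH\,da=c\int_{L^\perp}\int g\,d\omega_{p+L}\,dp.\tag2$$

The function $(\det H)^{-1/2}$ is integrable over bounded sets of positive definite matrices. The next lemma shows that it ceases to be integrable once the answers are given.

**Lemma 3.1** *Suppose that $L$ slides and that $q_0=q_{H_0,a_0}\in Z_A$. Let $O$ be an open subset of $A$ containing*
$$\Sigma(q_0)=\{q_{H,a_0}\in A:\ 0\preceq H\preceq2H_0\}.$$
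*Then $\int_O(\det H)^{-1/2}\,d\omega_A=\infty$.*

**Proof**

By (1), the tangent space of $Z_A$ at a point with center $a$ is $T_a=\{u\in L:u(a)=0\}$. The kernel of $da_q$ on this space is $N_a=\{u\in T_a:\nabla u(a)=0\}$, which is nonzero because $L$ slides.

By compactness, $\Sigma(q)\subset O$ for $q\in Z_A$ near $q_0$. We may therefore move $q_0$ and assume that the map $q\mapsto a(q)$ has constant rank near $q_0$ in $Z_A$. Its local image is a manifold $Y$, possibly a point, on which $N_a$ varies smoothly. Choose $q_a\in Z_A$ with center $a$, smoothly in $a\in Y$, with $q_{a_0}=q_0$. The polynomials $q_a+u$ with $u\in N_a$ and $H(q_a+u)\succ0$ form an open subset of $Z_A$. On this subset $da_q$ maps $T_a$ onto the tangent space of $Y$.

Let the columns of $P=P(a)$ be an orthonormal basis of the latter space. For $u\in T_a$, (1) gives
$$P^\top\nabla u(a)=-2\,(P^\top HP)\,P^\top da_q(u).$$
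The linear map on the left depends only on $a$, and so does $|\nabla_Lt|$. By the coarea formula,
$$(\det H)^{-1/2}\,d\omega_A=c(a)\,\frac{\det(P^\top HP)}{(\det H)^{3/2}}\,du\,da,\qquad c(a)>0.\tag3$$

Choose $q_{U,a_0}\in N_{a_0}$ so that $H_0^{-1/2}UH_0^{-1/2}$ has norm 1 and smallest eigenvalue $-1$. Extend it to a smooth family $u_a\in N_a$. The segment from $q_0$ to $q_0+u_{a_0}$ lies in $\Sigma(q_0)$ and ends at a singular matrix. So for $q\in Z_A$ near $q_0$, the ray from $q$ in the direction $u_{a(q)}$ reaches a first singular matrix $K$ without leaving $O$.

If the fraction in (3) has an infinite integral along all these segments, Tonelli's theorem finishes the proof. Otherwise fix $q=q_{H_1,a}$ for which the integral is finite. Let
$$j=\dim\ker K\ge1,\qquad i=\dim(\ker K\cap\operatorname{range}P)\le j.$$
At $H=(1-h)K+hH_1$ the fraction has order $h^{i-3j/2}$ as $h\downarrow0$. Finiteness forces $i=j=1$. Thus $\ker K$ is spanned by a unit vector $v\in\operatorname{range}P$.

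The restrictions of $L$ to the line $a+\mathbb Rv$ now include all polynomials of degree at most two. Indeed, $L$ contains:

1. an element that is nonzero at $a$, because $q\in Z_A$;
2. an element $u\in T_a$ with $da_q(u)=v$, whose slope at $a$ along the line is $-2v^\top H_1v\ne0$;
3. the element $u_a$, which vanishes to second order at $a$ and is nonzero on the line, because $v^\top Kv\ne v^\top H_1v$.

For $p\in A$ near $q_{K,a}$ write
$$\min_{y\perp v}p(a+\xi v+y)=h\xi^2+2\beta\xi+\gamma.$$
The coefficients $(h,\beta,\gamma)$ are smooth in $p$ and vanish at $q_{K,a}$. Their derivative there is restriction to the line. They can therefore be completed to local coordinates $(h,\beta,\gamma,z)$ on $A$.

For $h>0$ we have $H\succ0$, $\det H\asymp h$ and $t=\gamma-\beta^2/h$. Hence $Z_A$ is locally the graph $\gamma=\beta^2/h$, and $d\omega_A\asymp h^{-1}\,dh\,d\beta\,dz$. For small $c>0$ the part with $0<h<c$, $\beta^2<ch$ and $|z|<c$ lies in $O$. It contributes at least a positive multiple of
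$$\int_0^ch^{-3/2}\sqrt h\,dh=\infty.\qquad∎$$

### 3.2 Uniform estimates

We must now keep the matrices away from singularity, by an amount that does not depend on the calls or the answers. Define
$$\mathcal C=\{q:\tfrac12I\preceq H\preceq2I\},\qquad\mathcal D_\delta=\{q:\delta I\prec H\prec6I\}.$$
When the number of value calls is triangular, the minimum $t$ will also have to vary. For that case we use two further measures on $A\cap\{H\succ0\}$:
$$d\omega_A^\pm=(\pm t)_+^M\,(\det H)^{-1}\,dq.$$
Here $dq$ is Lebesgue measure on $A$, and $y_+=\max(y,0)$.

**Lemma 3.2** *Fix $s\geq1$ and $\zeta>0$. For every sufficiently large $M$ there is a $\delta\in(0,1/6]$ with the following property. Let $A=q+L\subset\mathcal Q_s$, where all elements of $L$ vanish at some common point. Then*
$$\omega(\mathcal C)\le\zeta\int_{\mathcal D_\delta}(\det H)^{-1/2}\,d\omega\tag4$$
*holds (i) for $\omega=\omega_A$ if $L$ slides, and (ii) for $\omega=\omega_A^\pm$ if $L+\mathbb R1$ slides.*

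**Proof**

A substitution $q\mapsto\rho^{-2}q(z+\rho\,\cdot)$ is linear and preserves $H$ and the hypotheses. It multiplies $t$ and each of the measures by positive constants. We use it to normalize. We also use that, for matrices at least $I/6$,
$$t\Bigl(\frac{p+q}2\Bigr)\ge\frac{t(p)+t(q)}2+\frac{|a(p)-a(q)|^2}{24}.\tag5$$
The elements of $A$ share their value at one point. Consequently $\{q\in A:\ I/6\preceq H\preceq6I,\ t\ge0\}$ is compact.

*(i)* We may assume that $Z_A\cap\mathcal C$ is nonempty. Then $t$ has a positive maximum on the compact set just described. Normalize so that it is attained at $\bar q=q_{\bar H,0}+1$.

For $q\in Z_A\cap\mathcal C$, (5) gives $|a(q)|^2\le12$. The element $\bar q-q\in L$ then has bounded norm, and its value at $a(q)$ is at least 1. So $|\nabla_Lt|$ is bounded below. Also $Z_A\cap\mathcal C$ lies in a fixed ball and on the boundary of a convex subset of $A$, so its area is bounded. The left side of (4) is therefore bounded by a constant depending only on $s$.

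Consider all triples $(L,q_0,\bar q)$ in which $L$ slides, $\bar q-q_0\in L$, and
$$q_0=q_{H,a}\in\mathcal C,\quad|a|^2\le12,\qquad\bar q=q_{\bar H,0}+1,\quad I/6\preceq\bar H\preceq6I.$$
They form a compact set, and $q_0\in Z_{q_0+L}$ for each of them. By Lemma 3.1 with $O=\{H\prec6I\}$, the integral in (4) increases to infinity as $\delta\downarrow0$.

For fixed $\delta$ this integral is lower semicontinuous in the triple. Indeed, by the implicit function theorem, a compact piece of $Z_A\cap\mathcal D_\delta$ persists under small movements of $A$, and its measure changes continuously. By compactness one $\delta$ serves all triples.

*(ii)* Let $B=\{q\in A\cap\mathcal C:\pm t>0\}$, and assume it is nonempty. If $A\cap\mathcal C$ is unbounded, then $L$ contains a nonconstant affine function, and $t\to-\infty$ in that direction. For the minus sign the right side of (4) is then infinite.

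In all other cases $\pm t$ attains its maximum on $B$. Normalize so that it does so at $q_1=q_{H_1,0}\pm1$. Then $t\ge t(q_1)-1$ on $B$, and $\omega(\mathcal C)\le2^s\operatorname{vol}B$.

First suppose that some $\bar q\in A\cap\mathcal D_{1/6}$ has $t(\bar q)>t(q_1)+1/5$. For $q\in B$ put
$$q'=\tfrac1{10}q+\tfrac9{10}\bar q,\qquad q''=q_1\pm\tfrac1{24}(q'-q_1).$$
Both lie in $A\cap\mathcal D_{1/6}$. Concavity gives $t(q')\ge t(q_1)+2/25$, and then $\pm t(q'')\ge1+1/300$. The integral in (4) is thus at least
$$6^{-3s/2}\,240^{-\dim L}\,(1+1/300)^M\operatorname{vol}B.$$
This proves (4) once $M$ is large in terms of $s$ and $\zeta$.

It remains to treat the case
$$t\le t(q_1)+1/5\qquad\text{on }A\cap\mathcal D_{1/6}.\tag6$$
By (5), $B$ then lies in a fixed ball, so the left side of (4) is bounded. Condition (6) is closed and implies $1\notin L$. Hence the normalized pairs $(L,q_1)$ that satisfy (6), and for which $L+\mathbb R1$ slides, form a compact set. The integral in (4) is lower semicontinuous on this set by Fatou's lemma. As in (i), it suffices to show that it tends to infinity as $\delta\downarrow0$ for each pair.

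Put $\tilde A=A+\mathbb R1$, and define the affine function $\tau$ on $\tilde A$ by $q+\tau(q)\in A$. The map $q\mapsto q-t(q)$ takes $A\cap\{H\succ0\}$ bijectively onto $Z_{\tilde A}$. It carries $t$ to $\tau$, and $(\det H)^{-1}dq$ to a constant multiple of $\omega_{\tilde A}$.

Let $q_{H,0}\in\tilde A$ with $0\preceq H\preceq2H_1$, and put $p=q_{H,0}+\tau(q_{H,0})$. Both $q_1+\frac12(p-q_1)$ and $q_1-\frac12(p-q_1)$ lie in $A\cap\mathcal D_{1/6}$ and have center 0. By (6), $|\tau(q_{H,0})-t(q_1)|\le2/5$. Lemma 3.1 therefore applies to $\tilde A$, with $q_0=q_{H_1,0}$ and $O=\{H\prec6I,\ \pm\tau>1/2\}$. This gives the required divergence. ∎

### 3.3 Sharp and flat matrices

Fix $0\le r<n$. Let $\pi q$ denote the answers of $q\in\mathcal Q_s$ to a fixed nonempty list of calls at points of $\mathbb R^s$, and let $\phi$ be a Borel function with values in $[0,\infty]$. We define $\mathcal W_s$ to be the class of all functions of $H\succ0$ of the following two forms. The first is
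$$W(H)=\int\phi(\pi q_{H,a})\,da,\tag7$$
where the list has at most $r$ gradient calls, or fewer than $\binom{r+2}2$ value calls. The second is
$$W(H)=\iint\phi\bigl(\pi(q_{H,a}+t)\bigr)\,(\pm t)_+^M\,da\,dt,\tag8$$
where the list has at most $\binom{r+2}2$ value calls. For measures on matrices we write $\alpha\lhd\beta$ if $\int W\,d\alpha\le\int W\,d\beta$ for all $W\in\mathcal W_s$.

**Theorem 3.3** *Let $\theta<(n-r)/2$. There is an $M\ge2$ such that, for all large $\kappa$, there are probability measures $\mu,\nu$ on $\mathcal H=\{H\in\mathbb R^{n\times n}:I\preceq H\preceq\kappa I\}$ with*
$$\mu\lhd\kappa^{-\theta}\nu.$$
*Moreover $\mu$ has a bounded density, and $\nu$ is at least half the uniform distribution on $\mathcal H$.*

**Proof**

We flatten one direction at a time. A linear change of variables shows that $\lhd$ is preserved by the congruences $H\mapsto g^\top Hg$ with $g$ invertible. So is the measure $(\det H)^{-(s+1)/2}dH$. Let $\mu_H$ be its normalized restriction to
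$$\mathcal B(H)=\{K:\tfrac12H\preceq K\preceq2H\}.$$

*One step.* Let $r<s\le n$ and $L=\ker\pi$. In (7) the space $L$ slides. For value calls, $q_{U,a}\in L$ imposes fewer than $\binom{s+1}2$ linear conditions on $U$. For gradient calls, take $U=vv^\top$ with $v\ne0$ orthogonal to all $x_i-a$. In (8) the space $L+\mathbb R1$ slides, because it is defined by one condition fewer than the number of calls.

We integrate (4) over the translates of $L$, using (2) for (7) and Fubini's theorem for (8). This gives
$$\int_{\mathcal B(I)}W\,dH\le\zeta\int_{\delta I\prec H\prec6I}W\,(\det H)^{-1/2}\,dH.$$
The sets $\mathcal B(H)$ all have the same invariant measure, and the determinant varies on each by a bounded factor. Also $K\in\mathcal B(H)$ if and only if $H\in\mathcal B(K)$. The measure on the right is therefore dominated by a mixture of the $\mu_K$. After a congruence we obtain
$$\mu_H\lhd\int\mu_{H^{1/2}KH^{1/2}}\,\alpha_s(dK),\tag9$$
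where $\alpha_s(dK)=C_s\zeta(\det K)^{-1/2}dK$ on $\{\frac12\delta I\preceq K\preceq12I\}$, and $C_s$ depends only on $s$.

Fix $\vartheta\in(0,1/2)$ and $\sigma\in(0,1)$. The function $(\det K)^{-1/2-\vartheta}$ is integrable over $0\prec K\preceq12I$. So we can choose $\zeta$, and then $M$ and $\delta$, such that (9) holds and
$$\int(\det K)^{-\vartheta}\,\alpha_s(dK)\le\sigma^n\qquad(r<s\le n).\tag{10}$$

*Induction on the dimension.* For an integer $T\ge1$ put $\eta=\sigma^T$ and $\Lambda=12^{nT}$. Constants $C$ below do not depend on $T$ or $H_0$. We claim the following for $r\le s\le n$. If $H_0$ is $s\times s$ and
$$\tfrac12\delta\eta I\preceq H_0\preceq12^{(n-s)T}I,$$
then $\mu_{H_0}\lhd\nu_{H_0}$ for a measure $\nu_{H_0}$ on $\{C^{-1}\eta I\preceq H\preceq C\Lambda I\}$ of total mass at most
$$C\,\bigl(\Lambda^n\eta^{s-r}/\det H_0\bigr)^\vartheta.\tag{11}$$

For $s=r$ take $\nu_{H_0}=\mu_{H_0}$. For $s>r$ apply (9) repeatedly. Stop when the smallest eigenvalue of the current matrix is less than $\eta$, or after $T$ steps. This gives
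$$\mu_{H_0}\lhd\int\mu_H\,(\beta_1+\beta_2)(dH),$$
where $\beta_1$ accounts for the first reason for stopping and $\beta_2$ for the rest. All these $H$ lie between $\frac12\delta\eta I$ and $12^{(n-s+1)T}I$. By (10),
$$\int(\det H)^{-\vartheta}d\beta_1\le(\det H_0)^{-\vartheta},\qquad\int(\det H)^{-\vartheta}d\beta_2\le\eta^n(\det H_0)^{-\vartheta}.\tag{12}$$
Since $\det H\le\Lambda^n$, the part coming from $\beta_2$ already satisfies (11).

Now take $H$ with smallest eigenvalue $\ell<\eta$. In an orthonormal eigenbasis, chosen measurably, write $H=H_1\oplus\ell$. Parametrize positive definite forms on $\mathbb R^{s-1}\times\mathbb R$ as
$$(y+zg)^\top K(y+zg)+hz^2.\tag{13}$$
On $\mathcal B(H)$ we have $K\in\mathcal B(H_1)$, $\ell/2\le h\le2\ell$ and $g^\top Kg\le2\ell$. In particular $|g|\le2$. Moreover $\mu_H\le C\,\mu_{H_1}\otimes\varrho$ for a probability measure $\varrho$ on such pairs $(g,h)$. For $H=I$ this product bound follows from boundedness of the densities, and a diagonal scaling gives it in general.

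Fix $(g,h)$ and $W\in\mathcal W_s$. As a function of $K$, $W$ belongs to $\mathcal W_{s-1}$. Indeed, a call at $(y_i,z_i)$ becomes a call at $y_i+z_ig$, and the integral over the last coordinate of the center is absorbed into $\phi$. We may therefore replace $\mu_{H_1}$ by $\nu_{H_1}$.

Because $|g|\le2$, the resulting forms (13) have eigenvalues in the required range. Because $(\det H_1)^{-1}\le\eta/\det H$, their total mass is at most $C(\Lambda^n\eta^{s-r}/\det H)^\vartheta$. Integrating against $\beta_1$ and using (12) proves the claim.

*Conclusion.* Take $s=n$ and $H_0=I$, and multiply all matrices by $C/\eta$. Both measures are then carried by $\mathcal H$ if $C^2\Lambda/\eta\le\kappa$. Let $T$ be the largest integer for which this holds. The bound (11) becomes $\kappa^{-\theta'+o(1)}$, where
$$\theta'=\vartheta\,\frac{(n-r)\log(1/\sigma)-n^2\log12}{\log(1/\sigma)+n\log12}.$$
For $\vartheta$ close to $1/2$ and $\sigma$ small we have $\theta'>\theta$. Finally, normalize the dominating measure and average it with the uniform distribution on $\mathcal H$. ∎

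## 4 Hiding a sharp maximum

We now hide one sharp maximum among $m-1$ flat ones. Theorem 3.3 will show that answers which come from the sharp maximum are much more likely to have come from a flat one.

**Proof of Theorem 2.1(b)**

*The objectives.* Take $M,\mu,\nu$ from Theorem 3.3. Choose $m$ disjoint *cells* $B_{5\rho}(z_j)\subset S$, and put $b=\rho^2/4$. Let $\chi$ be smooth and nondecreasing, with $\chi(y)=y$ for $y\le\rho^2$, and constant for $y\ge2\rho^2$. For $0\le t\le2b$, $H_j\in\mathcal H$ and $|a_j-z_j|\le3\rho$, define
$$f=-\tfrac12\chi(q_{H_j,a_j}+t)\quad\text{on cell }j,\qquad f=-\tfrac12\chi(2\rho^2)\quad\text{elsewhere}.$$
This function is smooth. Its global maxima are the $a_j$, with Hessians $-H_j$. These functions form a compact family $\mathcal K\subset\mathcal F(m,\kappa)$.

We draw $f$ at random. The level $t$ has a density proportional to
$$\psi(t)=\bigl(\min(t,2b-t)\bigr)_+^M.$$
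One cell $J$, chosen uniformly, is *sharp*: $H_J\sim\mu$, and $a_J$ is uniform on $B_\rho(z_J)$. The other cells are *flat*: $H_j\sim\nu$, and $a_j$ is uniform on $B_{3\rho}(z_j)$. Given $J$, all choices are independent. Write $E_j$ for expectation given $J=j$, and $E_0$ for expectation when all cells are flat.

Put $\Gamma=9\cdot3^n\kappa^{-\theta}$. We will show that, for all sufficiently small $\varepsilon$, every rule satisfies
$$E\bigl[w\,1\{|X-a_J|<\varepsilon\}\bigr]\le\frac\Gamma{m-k}\,Ew.\tag{14}$$
We assume from the start that $\varepsilon<\rho$ and $\kappa\varepsilon^2<b/M$.

*Fixed calls.* Suppose that the points $x_1,\dots,x_k$ and the choice $X=x_i$ are fixed, and that $w$ is a function of the answers. If $x_i$ lies in no cell, (14) is trivial. If it lies in cell $j$, we claim that
$$E_j\bigl[w\,1\{|x_i-a_j|<\varepsilon\}\bigr]\le\Gamma\,E_0w.\tag{15}$$
This implies (14). Indeed, the left side of (14) is then at most $\Gamma E_0w/m$. At least $m-k$ cells contain no call, so $Ew\ge(m-k)E_0w/m$.

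To prove (15), put $q=q_{H_j,a_j}+t$ and $y=q(x_i)$. The event in (15) requires $|x_i-z_j|<2\rho$ and $y\le3b$. We may assume the former, and multiply $w$ by $1\{y\le3b\}$. Any quadratic with $H\in\mathcal H$, $t\ge0$ and $y\le3b$ has its center within $\rho$ of $x_i$, and hence in $B_{3\rho}(z_j)$. The restriction on the center of a flat cell therefore has no effect.

Suppose first that the calls in cell $j$ form a list allowed in (7). Condition on $t$ and on the other cells. The weight becomes a function of $\pi q_{H_j,a_j}$, and Theorem 3.3 gives (15). The factor $3^n$ is the ratio of the volumes of the two balls of centers.

Otherwise the calls are value calls, $k=\binom{r+2}2$, and all of them lie in cell $j$. The weight is then a function of $\pi q$. We split it into three parts, according to the affine space $A$ of polynomials with the given value of $\pi q$. Note that $t\le y$ on $A\cap\{H\succ0\}$.

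1. Suppose $y\le b$. Then $\psi(t)=t_+^M$ on $A$, and Theorem 3.3 applies with the plus sign in (8).

2. Suppose $y>b$, and $t\ge y-b/M$ for all elements of $A$ with $H\in\mathcal H$. Since $M\ge2$, we have
$$\psi(t)\le(2b-t)_+^M\le9\psi(t)\qquad\text{for }t\ge b-b/M.\tag{16}$$
Theorem 3.3 applies with the minus sign, after shifting $t$ by $2b$. This costs the factor 9.

3. Suppose $y>b$, and some element of $A$ with $H\in\mathcal H$ has $t<y-b/M$. We treat this part directly.

In the third case consider the convex sets
$$D=\{q\in A:H\in\mathcal H,\ t\ge y-\kappa\varepsilon^2\},\qquad D'=\{q\in A:H\in\mathcal H,\ t\ge y-b/M\}.$$
The event in (15) implies $q\in D$. If $D$ is nonempty, then by continuity $D'$ contains an element $q'$ with $t(q')=y-b/M$. For $H\in\mathcal H$ we have
$$4(y-t)\le|\nabla q(x_i)|^2\le4\kappa(y-t).$$
So $|\nabla q(x_i)|\le2\kappa\varepsilon$ on $D$, while $|\nabla q'(x_i)|\ge2\sqrt{b/M}$.

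The sets $(1-\xi)D+\xi q'$ with $0\le\xi\le1/2$ lie in $D'$. Two of them are disjoint if their values of $\xi$ differ by more than $2\kappa\varepsilon\sqrt{M/b}$. Hence, for small $\varepsilon$ and uniformly in $A$,
$$\operatorname{vol}D\le C\varepsilon\operatorname{vol}(D'\setminus D).$$
By (16), $\psi\ge\frac19\sup_D\psi$ on $D'\setminus D$. Under $E_j$ the law of $q$ has Lebesgue density at most $C\psi(t)$. Under $E_0$ it dominates $c\,\psi(t)\,dq$ on the union of the sets $D'$, by the last assertion of Theorem 3.3. None of these constants depends on $\varepsilon$, the calls or the weight. Fubini's theorem gives (15) for the third part when $\varepsilon$ is small enough.

*Adaptive calls.* Fix the seed. By splitting $w$ according to the index chosen in Step 2, we may assume that $X=x_i$ for a fixed $i$. Suppose that the functions selecting the call points take finitely many values. For each possible list of points, the event that this list is used is determined by the answers at those points. So (14) follows by summing over the lists.

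A general rule is a limit of such rules. If $Y_l\to Y$ in probability and $g$ is Borel with values in a compact convex set, there are finite-valued Borel maps $g_l$ into that set with $g_l(Y_l)\to g(Y)$ in probability. To find them, approximate $g$ by continuous maps under the law of $Y$, round, and diagonalize.

Apply this successively to $x_1,\dots,x_k$ and $w$. At each stage the answers converge, because $f$ and $\nabla f$ are continuous. The event in (14) is open, so the inequality passes to the limit by Fatou's lemma on the left and bounded convergence on the right. Averaging over the seed proves (14) for every rule.

*Conclusion.* If $p$ is attainable, there is a rule for $\mathcal K$ and $\varepsilon$ with $Ew>0$ for which the left side of (14) is at least $p\,Ew$. Hence $p\le\Gamma/(m-k)$. The constant $9\cdot3^n$ is absorbed by starting from a slightly larger $\theta$. ∎

The level $t$ had to be random only for a triangular number of value calls. In every other case the proof works with $t=0$, so the bound remains valid when the optimal value is known exactly.

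## References

Andrieu, C., and G.O. Roberts. 2009. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics 37*, 697–725.

Barvinok, A.I. 1995. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry 13*, 189–202.

Braverman, M., E. Hazan, M. Simchowitz, and B. Woodworth. 2020. The gradient complexity of linear regression. *Proceedings of the 33rd Conference on Learning Theory*.

Chewi, S., J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. 2023. Query lower bounds for log-concave sampling. arXiv:2304.02599.

Childs, A.M. 2026. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.

De Bortoli, V., and A. Desolneux. 2021. On quantitative Laplace-type convergence results for some exponential probability measures, with two applications. arXiv:2110.12922.

Fixman, M. 1974. Classical statistical mechanics of constraints: a theorem and application to polymers. *Proceedings of the National Academy of Sciences 71*, 3050–3053.

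Hwang, C.-R. 1980. Laplace's method revisited: weak convergence of probability measures. *Annals of Probability 8*, 1177–1182.

Pataki, G. 1998. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research 23*, 339–358.

Romeijn, H.E., and R.L. Smith. 1989. Sampling through random walks. Manuscript, Erasmus University Rotterdam and The University of Michigan.

Wang, Y., and L. Zhu. 2026. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.
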